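\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.4cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\textbf{\Large Faithful estimation of multiple structural changes in functional data: a short proof by a local MMD inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chakrabarty, Chakraborty and De that their changepoint algorithm DESC-S, which is based on the maximum mean discrepancy (MMD), is faithful. That is, almost surely in the limit, it returns only true breakfractions when asked for too few, and returns all of them when asked for enough. The proof rests on a deterministic inequality: at the best split of a segment, the MMD between the two adjacent windows is at least the square root of the score of the split times the fraction of the segment that the windows cover. A best split with a large score therefore cannot lie deep inside a homogeneous stretch of the data. No population curve, derivative computation or argmax theorem is needed. The same argument gives the almost sure rate $O(\log n/n)$, where the original theorem gives $o(1)$. We also give a brief proof that the associated permutation test is consistent, for any fixed number of changepoints.
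\end{abstract}

\section{Introduction}\label{sec:intro}

Changepoint analysis seeks the times at which the distribution of an ordered sample changes. A common way to find several such times is to cut the sample where the two sides differ most, and then to repeat the search on the pieces. The procedure is easy to describe. Its analysis tends to be long, since a piece may contain many changes and its endpoints are themselves estimates.

This idea, known as binary segmentation, goes back to \citet{V81}. For changes in a scalar mean it was analyzed by \citet{V92}, \citet{B97} and \citet{F14}. For functional data, \citet{BGHK09} tested for a change in the mean, \citet{RZ22} proved the consistency of binary segmentation, and \citet{BHT25} combined it with the energy distance. \citet{CCH23} showed that a greedy estimator of changes in the mean function identifies true changepoints whether too few or too many are requested.

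Kernel and distance methods handle arbitrary changes in distribution. Kernel least squares segmentation was developed by \citet{HC07} and \citet{ACH19}, and \citet{GA18} obtained the rate $\log n/n$ for its global penalized minimizer. \citet{MJ14} studied successive splitting with the energy distance. They proved the strong consistency of the first split and obtained the later ones by repeated application of that result. \citet{CCD25}, henceforth CCD, proposed the MMD-based Algorithm DESC-S for a prescribed number of changepoints. Their main result (their Theorem 5.2) says that it is \emph{faithful}, in the sense of Theorem \ref{thm:main}(a)--(c) below.

The closest earlier proofs are those of \citet{MJ14} and CCD. Both show that the empirical score converges uniformly to a population curve, use the convexity of that curve between changepoints to locate its maxima, and then pass from population maximizers to empirical ones. CCD carry this out again, in three further lemmas, for segments with estimated endpoints that contain no change, one change or several changes. The shape of the noise-free curve is also the basis of \citet{V92} and \citet{F14}; see \citet[Proposition 3]{LBK23} for a nonparametric form of the convexity.

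In this paper, we use the optimality of the empirical split directly. The contributions are as follows.
\begin{enumerate}
\item We prove a lower bound on the MMD between the windows adjacent to a best split (Lemma \ref{lem:local}(b)). It holds for every segment of every dataset. Estimated endpoints, tied maxima and the number of changes in a segment therefore need no separate treatment.
\item We deduce the full theorem of CCD by one induction, with the rate $O(\log n/n)$ and without their condition $n\delta_n\to\infty$ on the boundary parameter (Theorem \ref{thm:main}). The only probabilistic tools are the bounded differences inequality and the Borel--Cantelli lemma.
\item Independently of this, we recover the limit theorems of CCD for their test statistic, and extend the consistency of their permutation test from one changepoint to any fixed number (Theorem \ref{thm:test}).
\end{enumerate}

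Several ingredients are borrowed. The cumulative sum form of the score is classical, and bounded differences is the usual route to concentration of the MMD \citep{G12}. Comparing adjacent windows is the idea behind moving sum procedures \citep{EK18}. For regression trees, \citet{K19} used first and second order optimality conditions for a population split to show that a large gain forces a balanced split. Lemma \ref{lem:local}(c) is an elementary bound of that kind, and Lemma \ref{lem:local}(b) can be viewed as a discrete second order condition in a Hilbert space. We are not aware of an earlier use of the latter to prove the consistency of binary segmentation.

Section \ref{sec:mmd} contains the model and the two lemmas. Section \ref{sec:test} treats the test and Section \ref{sec:sup} treats DESC-S; neither depends on the other. Section \ref{sec:end} gives some closing comments. All proofs follow the references.

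\section{A Finite Sample Analysis Using MMD}\label{sec:mmd}

Let $\mathcal H$ be a separable Hilbert space and let $k$ be a bounded, measurable, positive semi-definite kernel on $\mathcal H$. Multiplying $k$ by a positive constant changes none of the procedures below, so we assume that $k(z,z)\le1$ for all $z$. Norms and inner products are those of the reproducing kernel Hilbert space of $k$. A distribution $P$ has a mean embedding $\mu_P$, defined by $\langle\mu_P,f\rangle=\int f\,dP$ for all $f$ in that space, and the squared MMD is $d(P,Q)=\|\mu_P-\mu_Q\|^2$ \citep{G12}. As in CCD, the kernel is characteristic, which means that $d(P,Q)>0$ whenever $P\ne Q$.

Given observations $Z_1,\dots,Z_n$, put $X_i=k(Z_i,\cdot)$, so that $\|X_i\|\le1$. We write $(u,v]$ for the set of indices $\{u+1,\dots,v\}$ and define
\[
\bar X_{u,v}=\frac1{v-u}\sum_{i=u+1}^vX_i,\qquad
D(u,s,v)=\|\bar X_{u,s}-\bar X_{s,v}\|\quad(u<s<v).
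\]
Thus $D(u,s,v)$ is the MMD between the empirical distributions on $(u,s]$ and $(s,v]$. The \emph{score} that CCD assign to the split of $(a,b]$ at $s$ is
\[
\rho(a,s,b)=\frac{(s-a)(b-s)}{(b-a)^2}\,D(a,s,b)^2 .
\]
Our first lemma compares the best score on a segment with the MMD between windows inside it. It involves no randomness.

\begin{lemma}\label{lem:local}
Let $m=b-a\ge2$, let $t$ maximize $\rho(a,s,b)$ over $a<s<b$, and put $\lambda=\rho(a,t,b)^{1/2}$. Then
\begin{enumerate}
\item[(a)] $D(u,s,v)\le\lambda m\,\{(s-u)^{-1}+(v-s)^{-1}\}$ whenever $a\le u<s<v\le b$;
\item[(b)] $D(u,t,v)\ge\lambda(v-u)/m$ whenever $a\le u<t<v\le b$;
\item[(c)] $\min(s-a,b-s)\ge m\,\rho(a,s,b)/4$ whenever $a<s<b$.
\end{enumerate}
\end{lemma}

By part (a), a change that is visible anywhere in the segment makes the best score large. By part (b), a large best score makes a change visible at the best split itself. By part (c), this split is far from both ends. The second lemma is standard and controls all windows at once. In it, $\mathbb EX_i$ denotes the mean embedding of the law of $Z_i$.

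\begin{lemma}\label{lem:conc}
If $n\ge3$ and $Z_1,\dots,Z_n$ are independent, then with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:conc}
\|\bar X_{u,v}-\mathbb E\bar X_{u,v}\|\le4\sqrt{\frac{\log n}{v-u}}\qquad\text{for all }0\le u<v\le n.
\end{equation}
\end{lemma}

We work in the model of CCD. Fix breakfractions $0=\gamma^{(0)}<\gamma^{(1)}<\dots<\gamma^{(K_0+1)}=1$ and distributions $F_1,\dots,F_{K_0+1}$ with $F_i\ne F_{i+1}$. Put $\tau_i=\lfloor n\gamma^{(i)}\rfloor$ and $\mu_i=\mu_{F_i}$. The observations are independent, and those indexed by $(\tau_{i-1},\tau_i]$ have law $F_i$. The true changepoints are $\tau_1,\dots,\tau_{K_0}$. By the Borel--Cantelli lemma, \eqref{eq:conc} almost surely holds for all large $n$, however the samples for different $n$ are coupled.

Given boundary parameters $\delta_m\in(0,1)$, a split at $s$ of a segment $(a,b]$ of length $m$ is \emph{admissible} if $\lceil m\delta_m\rceil\le s-a\le\lfloor m(1-\delta_m)\rfloor$, or equivalently if $\min(s-a,b-s)\ge m\delta_m$.

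\begin{assumption}\label{ass}
The sequence $\delta_n$ tends to zero.
\end{assumption}

Put $w_n=\max_{m\le n}m\delta_m$. For every $N$ we have $w_n\le N+n\sup_{m>N}\delta_m$. Hence, under Assumption \ref{ass},
\begin{equation}\label{eq:trim}
w_n=o(n),\quad\text{and every split with }\min(s-a,b-s)\ge w_n\text{ is admissible.}
\end{equation}
We use nothing else about admissibility, so the results also hold if the margin $m\delta_m$ is replaced by $m\delta_n$ or $n\delta_n$.

\section{Changepoint Detection: The Permutation Test}\label{sec:test}

The test statistic $T_n$ of CCD is the largest score of an admissible split of $(0,n]$. Fix $R\ge1$, and let $T_n^{(1)},\dots,T_n^{(R)}$ be its values after $R$ uniform random permutations of the sample, drawn independently of the data. The test rejects the hypothesis $K_0=0$ at level $\alpha$ if $p_n=R^{-1}\sum_{r=1}^R\mathbb I(T_n^{(r)}>T_n)$ is less than $\alpha$.

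\begin{theorem}\label{thm:test}
Under Assumption \ref{ass}, the following hold almost surely.
\begin{enumerate}
\item[(a)] $T_n$ converges to a finite constant, which is zero if $K_0=0$ and positive otherwise. If $K_0=1$ and $\gamma=\gamma^{(1)}$, the constant is $\gamma(1-\gamma)d(F_1,F_2)$.
\item[(b)] $T_n^{(r)}\to0$ for each $r$. Consequently, if $K_0\ge1$, then $p_n=0$ for all large $n$.
\end{enumerate}
\end{theorem}

This contains Theorems 3.1, 3.3 and 3.4 of CCD and the first assertion of their Theorem 4.3.

\section{Multiple Changepoint Detection: Supervised Scenario}\label{sec:sup}

Suppose now that $K$ changepoints are requested. In each round, Algorithm DESC-S splits every current segment at its best admissible point, and then merges back all the resulting pairs except the one with the highest score. Exactly one new cut survives, so the algorithm can be written as follows.

\medskip
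\noindent\textbf{Algorithm DESC-S (CCD), with the splitting and merging steps combined}
\smallskip\hrule\smallskip
\noindent\textbf{Input}: The sample, the number $K\ge1$ and the boundary parameters.
\begin{enumerate}
\item Begin with the single segment $(0,n]$.
\item Among all admissible splits of all current segments, choose one, say $(a,t,b)$, with the highest score. Record the cut $t$, and replace $(a,b]$ by $(a,t]$ and $(t,b]$.
\item Repeat Step 2 until there are $K$ cuts.
\end{enumerate}
\textbf{Output}: The cuts divided by $n$, denoted by $\widehat\gamma^{(1)}_{n,K}<\dots<\widehat\gamma^{(K)}_{n,K}$.
\smallskip\hrule\medskip

Ties may be broken in any way. For large $n$, Step 2 is always possible, because some current segment has length at least $n/K$ and its middle split is admissible by \eqref{eq:trim}.

\begin{theorem}\label{thm:main}
Let $K,K_0\ge1$ and suppose that Assumption \ref{ass} holds. There are constants $C$ and $n_0$ such that, for every $n\ge n_0$, with probability at least $1-n^{-2}$,
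\begin{equation}\label{eq:main}
\text{the first $\min(K,K_0)$ cuts made by DESC-S lie within $C\log n$ of distinct true changepoints.}
\end{equation}
Consequently DESC-S is faithful. Namely, each of the following quantities is almost surely $O(\log n/n)$, and so tends to zero:
\begin{enumerate}
\item[(a)] $\displaystyle\max_{1\le j\le K}\,\min_{1\le i\le K_0}|\widehat\gamma^{(j)}_{n,K}-\gamma^{(i)}|$, if $K\le K_0$;
\item[(b)] the Hausdorff distance between $\{\widehat\gamma^{(1)}_{n,K},\dots,\widehat\gamma^{(K)}_{n,K}\}$ and $\{\gamma^{(1)},\dots,\gamma^{(K_0)}\}$, if $K=K_0$;
\item[(c)] $\displaystyle\max_{1\le i\le K_0}\,\min_{1\le j\le K}|\widehat\gamma^{(j)}_{n,K}-\gamma^{(i)}|$, if $K>K_0$.
\end{enumerate}
\end{theorem}

The almost sure convergence to zero in (a)--(c) is Theorem 5.2 of CCD. The case $K=1$ gives their Theorem 3.5 and the second assertion of their Theorem 4.3.

\begin{remark}
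When $K<K_0$, part (a) allows the set of changepoints found to vary with $n$, as does the statement in CCD. This cannot be avoided. Take $K_0=2$, $F_1=F_3$ and breakfractions $1/3$ and $2/3$, and break ties uniformly at random. If $3$ divides $n$, the law of the sample is invariant under time reversal. By \eqref{eq:main}, the first cut is then near each of the two changepoints with probability tending to $1/2$. If the samples for different $n$ are independent, both outcomes almost surely occur infinitely often.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

The proof of Theorem \ref{thm:main} uses the randomness of the data only through \eqref{eq:conc}, and it never uses the linear structure of $\mathcal H$. It therefore applies on any measurable space with a bounded characteristic kernel. The constant $C$ is explicit, but we have not tried to optimize its dependence on the spacing and the size of the changes. As in the theory of CCD, the kernel, the distributions and the breakfractions are fixed. Data-dependent bandwidths and shrinking changes are not covered.

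\section*{Proofs of Mathematical Results}

The complete proof of Theorem \ref{thm:main} consists of the first, second and fourth proofs below.

\subsection*{Proof of Lemma \ref{lem:local}}

For integers $a\le x\le b$, put
\[
q(x)=(x-a)(b-x),\qquad B(x)=\sum_{i=a+1}^x(X_i-\bar X_{a,b}).
\]
Then $B(a)=B(b)=0$. For $a<x<b$ we have $B(x)=m^{-1}q(x)(\bar X_{a,x}-\bar X_{x,b})$, and so $\|B(x)\|^2=q(x)\rho(a,x,b)$. Since $q\le m^2/4$, it follows that for all $x$,
\begin{equation}\label{eq:env}
\|B(x)\|^2\le\lambda^2q(x)\ \text{ with equality at }x=t,\qquad \|B(x)\|\le\lambda m/2 .
\end{equation}
For $u<s<v$ and a scalar or vector valued function $h$, denote the drop in slope at $s$ by
\[
\Delta h=\frac{h(s)-h(u)}{s-u}-\frac{h(v)-h(s)}{v-s}.
\]
Then $\Delta B=\bar X_{u,s}-\bar X_{s,v}$ and $\Delta q=(a+b-u-s)-(a+b-s-v)=v-u$.

\smallskip\noindent
(a) We have $D(u,s,v)=\|\Delta B\|$, and both numerators in $\Delta B$ have norm at most $\lambda m$ by \eqref{eq:env}.

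\smallskip\noindent
(b) Take $s=t$ and $h(x)=2\langle B(t),B(x)\rangle-\lambda^2q(x)$. By \eqref{eq:env},
\[
h(x)\le\|B(t)\|^2+\|B(x)\|^2-\lambda^2q(x)\le\|B(t)\|^2=h(t).
\]
Thus $h$ is maximal at $t$, so $\Delta h\ge0$. Together with the Cauchy--Schwarz inequality, this gives
\[
\lambda^2(v-u)\le2\langle B(t),\Delta B\rangle\le\lambda m\,D(u,t,v).
\]
If $\lambda>0$, divide by $\lambda m$. If $\lambda=0$, the claim is trivial.

\smallskip\noindent
(c) This follows from $D(a,s,b)\le2$ and $q(s)\le m\min(s-a,b-s)$. \qed

\subsection*{Proof of Lemma \ref{lem:conc}}

We use the bounded differences inequality \citep{M89}: if a function $Y$ of $m$ independent variables changes by at most $\theta$ when one variable is changed, then $\mathbb P(Y>\mathbb EY+x)\le\exp\{-2x^2/(m\theta^2)\}$ for $x>0$.

Let $m=v-u$ and $Y=\|\bar X_{u,v}-\mathbb E\bar X_{u,v}\|$, for which we may take $\theta=2/m$. By independence, $\mathbb EY^2=m^{-2}\sum_{i=u+1}^v\mathbb E\|X_i-\mathbb EX_i\|^2\le1/m$, so $\mathbb EY\le\sqrt{\log n/m}$. The choice $x=3\sqrt{\log n/m}$ gives $\mathbb P(Y>4\sqrt{\log n/m})\le n^{-9/2}$. There are at most $n^2$ pairs $(u,v)$, and a union bound finishes the proof. \qed

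\subsection*{Proof of Theorem \ref{thm:test}}

Let $f$ be a step function on $[0,1]$ with $\|f\|\le1$, and put
\[
g(x)=\int_0^xf(y)\,dy,\qquad M(x)=\frac{\|g(x)-xg(1)\|^2}{x(1-x)},\qquad M(0)=M(1)=0.
\]
Since $g(x)-xg(1)=(1-x)g(x)-x\{g(1)-g(x)\}$, we have $M(x)\le4x(1-x)$, and $M$ is continuous on $[0,1]$. With $S_s=X_1+\dots+X_s$, we claim that
\begin{equation}\label{eq:limit}
\max_{s\le n}\|S_s/n-g(s/n)\|\to0\quad\text{implies}\quad T_n\to\max M .
\end{equation}
Indeed, $\rho(0,s,n)=\|S_s-(s/n)S_n\|^2/\{s(n-s)\}$. So for each $\epsilon>0$, the difference $\rho(0,s,n)-M(s/n)$ tends to zero uniformly over $\epsilon\le s/n\le1-\epsilon$. For the remaining $s$, both terms lie in $[0,4\epsilon]$, by Lemma \ref{lem:local}(c) and the bound on $M$. The convergence is therefore uniform over $0<s<n$. The admissible fractions $s/n$ become dense in $[0,1]$ by \eqref{eq:trim}, and \eqref{eq:limit} follows.

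\smallskip\noindent
(a) Take $f=\mu_i$ on $(\gamma^{(i-1)},\gamma^{(i)}]$. Then $\|\mathbb ES_s-ng(s/n)\|\le2K_0$, and \eqref{eq:conc} gives $\|S_s-\mathbb ES_s\|\le4\sqrt{n\log n}$. Hence $T_n\to\max M$ almost surely. This limit is zero exactly when $g$ is linear, that is, when $K_0=0$. If $K_0=1$, then $M(x)/d(F_1,F_2)$ equals $(1-\gamma)^2x/(1-x)$ for $x\le\gamma$ and $\gamma^2(1-x)/x$ for $x\ge\gamma$. Its maximum is $\gamma(1-\gamma)$.

\smallskip\noindent
(b) Now let $S_s$ refer to the $r$th permuted sample, and let $N_i(s)$ count those of its first $s$ observations whose original index is in $(\tau_{i-1},\tau_i]$. Given the permutation, the observations are independent. So Lemma \ref{lem:conc} shows that, with probability at least $1-n^{-2}$,
\[
\max_{s\le n}\Big\|S_s-\sum_iN_i(s)\mu_i\Big\|\le4\sqrt{n\log n}.
\]
The count $N_i(s)$ is hypergeometric with mean $s(\tau_i-\tau_{i-1})/n$. It satisfies $\mathbb P(|N_i(s)-\mathbb EN_i(s)|\ge x)\le2e^{-2x^2/s}$ for $x>0$ \citep[Theorem 1 and Section 6]{H63}, and this bound is at most $2n^{-4}$ when $x=\sqrt{2n\log n}$. By a union bound over $i$ and $s$ and the Borel--Cantelli lemma, the hypothesis of \eqref{eq:limit} holds almost surely with the constant function $f=\sum_i(\gamma^{(i)}-\gamma^{(i-1)})\mu_i$. For this function $M\equiv0$, so $T_n^{(r)}\to0$. The assertion about $p_n$ now follows from (a). \qed

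\subsection*{Proof of Theorem \ref{thm:main}}

Define the positive constants
\[
\kappa=\min_{1\le i\le K_0}\|\mu_i-\mu_{i+1}\|,\quad
\eta=\frac14\min_{1\le i\le K_0+1}(\gamma^{(i)}-\gamma^{(i-1)}),\quad
c=\frac{\kappa\eta}4,\quad \beta=\frac{c^2\eta}4,\quad C=\Big(\frac8{c\beta}\Big)^2,
\]
and note that $\beta\le\eta$. Put $L=\lceil\eta n\rceil$ and $\ell=C\log n$. Choose $n_0\ge3$ so that for $n\ge n_0$ the algorithm can make $K$ cuts and
\[
\min_i(\tau_i-\tau_{i-1})\ge3L,\qquad 8\sqrt{\log n/L}\le\kappa/2,\qquad \max(2\ell,w_n)<\beta n .
\]
In particular $2\ell<L$. Fix $n\ge n_0$ and a sample satisfying \eqref{eq:conc}. By Lemma \ref{lem:conc}, it suffices to prove \eqref{eq:main} for this sample.

We use induction on the number $j$ of cuts, starting from $j=0$. Suppose that $j<\min(K,K_0)$ and that the first $j$ cuts lie within $\ell$ of $j$ distinct true changepoints. Call these changepoints, together with $\tau_0=0$ and $\tau_{K_0+1}=n$, \emph{matched}. Call the $j$ cuts, together with $0$ and $n$, \emph{endpoints}. Each endpoint is within $\ell$ of its own matched point, so every current segment has length at least $3L-2\ell\ge\eta n$.

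\smallskip\noindent
\emph{Step 1: some split has score at least $c^2$.}
Since $j<K_0$, some $\tau_i$ is unmatched. Its distance from every endpoint is at least $3L-\ell\ge L$, so $(\tau_i-L,\tau_i+L]$ lies in one current segment. Let $\lambda^2$ be the highest score of any split of that segment. By \eqref{eq:conc} and Lemma \ref{lem:local}(a),
\[
\kappa/2\le\kappa-8\sqrt{\log n/L}\le D(\tau_i-L,\tau_i,\tau_i+L)\le2\lambda n/L\le2\lambda/\eta .
\]
Hence $\lambda\ge c$.

\smallskip\noindent
\emph{Step 2: the next cut is far from all endpoints.}
By Lemma \ref{lem:local}(c), any split of a current segment with score at least $c^2$ is at distance at least $c^2\eta n/4=\beta n>w_n$ from both ends of that segment. It is therefore admissible, by \eqref{eq:trim}. In view of Step 1, the split $(a,t,b)$ chosen by the algorithm has score at least $c^2$ and is a best split of $(a,b]$ among all splits, admissible or not. Moreover, $t$ is at distance at least $\beta n>2\ell$ from every endpoint.

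\smallskip\noindent
\emph{Step 3: the next cut is close to an unmatched changepoint.}
Suppose that $t$ is at distance more than $\ell$ from each of $\tau_0,\dots,\tau_{K_0+1}$. Choose $i$ with $\tau_{i-1}<t<\tau_i$, and let
\[
(u,v]=(a,b]\cap(\tau_{i-1},\tau_i].
\]
The windows $(u,t]$ and $(t,v]$ are both longer than $\ell$, and all their observations have law $F_i$. So \eqref{eq:conc} gives
\[
D(u,t,v)<8\sqrt{\log n/\ell}=c\beta .
\]
On the other hand, $(u,v]$ contains at least one of $(a,t]$, $(t,b]$ and $(\tau_{i-1},\tau_i]$, so $v-u\ge\beta n$. Lemma \ref{lem:local}(b) then gives $D(u,t,v)\ge c\beta$, a contradiction. Thus $|t-\tau_i|\le\ell$ for some $i$. This $\tau_i$ is unmatched, since otherwise $t$ would be within $2\ell$ of an endpoint. The induction is complete, and \eqref{eq:main} follows.

\smallskip
By the Borel--Cantelli lemma, \eqref{eq:main} almost surely holds for all large $n$. For such $n$, if $K\le K_0$, every cut is within $\ell$ of a true changepoint. If $K\ge K_0$, the first $K_0$ cuts match all the true changepoints and are never removed, so every true changepoint is within $\ell$ of a cut. Since $|\tau_i/n-\gamma^{(i)}|\le1/n$, each quantity in (a)--(c) is at most $(C\log n+1)/n$. \qed

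\end{document}
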